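# Optimal estimation of mixed states to second order

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $N$ copies of an unknown mixed state, the smallest average loss is, to leading order, the averaged Holevo bound divided by $N$. We obtain the next term. For regular families of full-rank states with any number of parameters, and for smooth losses and compactly supported priors, we prove a lower bound whose $1/N^2$ coefficient is given by a least-squares problem on one copy. We construct a collective measurement that attains it for a large class of models. The class includes regular unitary families and, in every dimension, completely unknown states and real states with simple spectrum. We also show that a measurement which is optimal to this order for one prior remains so for every prior it dominates, with no symmetry assumption. For qubits we give closed formulas for the optimal fidelity with anisotropic priors.

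## I. INTRODUCTION

How well a quantum state can be inferred from $N$ copies depends on the measurement. For mixed states with several parameters, the best measurement acts on all copies at once, and it is known exactly only in very symmetric cases.

Bagan, Ballester, Gill, Monras and Muñoz-Tapia [1] studied two such cases: qubits in the whole Bloch ball (3D) and in an equatorial plane (2D), with isotropic priors. In 3D one measurement is optimal for all these priors. In 2D the optimal measurement depends on the prior, but a fixed one is optimal at order $1/N$. They proposed two general principles: that the averaged Holevo bound [2] is asymptotically sharp, and that the prior has little asymptotic influence on the solution.

The $1/N$ term is now well understood. Gill proved the Bayesian lower bound [3], and attainability of the Holevo bound was established in increasing generality in Refs. [4–7]. Recent work on corrections concerns locally unbiased estimators at a known point. Conlon *et al.* [8] showed that a gap to the Holevo bound can persist for all $N$, and bounded the convergence rate of the Nagaoka–Hayashi bound. Zhang and Hayashi [9] studied the finite-copy optimum numerically. Reference [10] tied a relative excess of order $N^{-1/2}$ to combinations of the optimal observables that commute with the state but not with each other.

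These results do not give the $1/N^2$ term of the Bayesian problem, because their measurements are tuned to the unknown state. Spending $n$ copies on a preliminary estimate adds about $n/N^2$ to the risk, so even a bounded number of discarded copies changes the coefficient.

Here we find that coefficient, which is the counterpart for mixed states of the classical second-order theory [11]. We also prove that the optimal measurement is independent of the prior to this order. Thus the feature that Ref. [1] derived from rotational symmetry holds in general up to $o(N^{-2})$.

Several ingredients are borrowed. The starting identity is the van Trees argument [3,12] with its remainder kept. The auxiliary observables are Holevo's [2]. The transfer of collective modes to a probe is in the spirit of Ref. [13], and the final normalization is that of the square-root measurement [14].

Section II fixes the notation and states the results. Section III gives an identity valid for every $N$. Section IV proves the lower bound, and Sec. V treats attainability and the role of the prior. Qubits are discussed in Sec. VI, and Sec. VII concludes. The operator estimates are in the appendices.

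## II. PRELIMINARIES

### A. Model, loss and prior

Let $\Theta\subset\mathbb R^p$ be open and bounded. Let $\theta\mapsto\rho_\theta$ be a smooth injective family of full-rank states on $\mathbb C^d$ with linearly independent derivatives $\partial_a\rho$. A *scheme* is a POVM on $N$ copies whose outcome is a guess $x\in\overline\Theta$.

The loss $L(\theta,x)$ is continuous on $\Theta\times\overline\Theta$, positive for $x\ne\theta$, and smooth near the diagonal. There $L=\Delta^\top G(\theta)\Delta+O(|\Delta|^3)$, with $\Delta=x-\theta$ and $G>0$. The infidelity is the main example. A *prior* is a probability density $w=\varphi^2$, with $\varphi\in C^1$ compactly supported in $\Theta$. We study
$$\mathcal R_N(w)=\inf_{\rm schemes}\int w\,\mathbb E_\theta L\,d\theta .$$

Repeated indices $a,b,c,e$ are summed, and $\epsilon=N^{-1/2}$. Constants are uniform on a compact neighborhood $\Theta_0$ of ${\rm supp}\,w$.

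By Taylor's formula, $L=\Delta^\top\tilde G(\theta,x)\Delta$ near the diagonal, with $\tilde G$ smooth. Hence $L=g^\top G(\theta)g$ there for a smooth map $g(\theta,x)=\Delta+O(|\Delta|^2)$, for example $g=G^{-1/2}\tilde G^{1/2}\Delta$. Fix such a map and cut it off smoothly away from the diagonal, so that $g^\top Gg\le L$ everywhere. Define $A$ and $B$ by
$$
\begin{aligned}
g_a&=\Delta_a+\tfrac12A_{abc}\Delta_b\Delta_c+O(|\Delta|^3),\\
\partial_bg_a&=-\delta_{ab}-A_{abc}g_c+B_{abce}g_cg_e+O(L^{3/2}).
\end{aligned}\tag{2.1}
$$
Here $A_{abc}=A_{acb}$, and $\partial_b$ acts on $\theta$ at fixed $x$.

### B. The Holevo bound

Consider Hermitian $X_a$ with ${\rm tr}\,\rho X_a=0$ and ${\rm tr}(\partial_b\rho\, X_a)=\delta_{ab}$. Put $Z_{ab}={\rm tr}\,\rho X_aX_b$, and $X_u=u_aX_a$ for $u\in\mathbb C^p$. The Holevo bound is
$$C^H=\min_X\ \max_{\Gamma\ge0,\ {\rm Re}\,\Gamma=G}{\rm tr}\,\Gamma Z .$$
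Let $(X,\Gamma)$ be a saddle point. Put $\Omega=G^{1/2}({\rm Im}Z)G^{1/2}$ and
$$\Sigma={\rm Re}Z+G^{-1/2}|\Omega|G^{-1/2},\qquad \mathcal L=\ker(\Sigma-Z),\qquad\Lambda=G\Sigma .$$
Then $\Sigma\ge Z$, $C^H={\rm tr}\,\Lambda$ and $(\Sigma-Z)\Gamma=0$. Since $\Gamma+\bar\Gamma=2G$, we have $\mathcal L+\bar{\mathcal L}=\mathbb C^p$.

Stationarity in $X$ says that the Hermitian part of $\Gamma_{ba}X_b\rho$ is a combination of the $\partial_b\rho$. Tracing against $X_c$ identifies the coefficients:
$${\rm Herm}(\Gamma_{ba}X_b\rho)=\Lambda_{ab}\,\partial_b\rho.\tag{2.2}$$

We call the model *regular* if $X,\Sigma,\Gamma$ can be chosen smooth in $\theta$ with ${\rm ran}\,\Gamma=\mathcal L$. Then $\dim\mathcal L$ is locally constant. Taking $\Gamma=G^{1/2}(1+{\rm sign}\,i\Omega)G^{1/2}$ shows that regularity holds in each of these cases:

- The commutators of the symmetric logarithmic derivatives have zero mean, as for real states.
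- The state is completely unknown and has simple spectrum.
- ${\rm Im}Z$ is invertible at the minimizer. The Holevo functional is then smooth there with positive definite Hessian, so $X$ is smooth.

Let $\mathcal K=\{u\in\mathbb R^p:[\rho,X_u]=0\}$, the space that also governs the rate in Ref. [10]. For attainability we assume that one of the following holds throughout $\Theta$.

**(A)** $\mathcal K=0$.

**(B)** The spectrum of $\rho$ is simple, $\dim\mathcal K$ is constant, and every Hermitian $Y$ with ${\rm tr}\,\rho[Y,X_a]=0$ for all $a$ is a real combination of the $X_a$ plus a matrix commuting with $\rho$.

Condition (A) holds if ${\rm Im}Z$ is invertible. It also holds for unitary families $U_\theta\rho U_\theta^\dagger$, whose optimal $X_a$ have no part commuting with the state. Condition (B) holds for all states with simple spectrum and for all real states with simple spectrum. These are the $d$-level versions of 3D and 2D.

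### C. The second-order coefficient

Let $\zeta=(\lambda,T)$, with $\lambda\in\mathbb C^p$ and $T$ a complex traceless matrix, and put $\bar\zeta=(\bar\lambda,T^\dagger)$. A function $P$ is *real* if $\overline{P(\zeta)}=P(\bar\zeta)$. Define
$$\Phi={\rm tr}X_\lambda T+\tfrac12\lambda^\top\Sigma\lambda,\qquad \mu_a=\partial\Phi/\partial\lambda_a,$$
$$\tau_b=(0,\partial_b\rho),\qquad n_u=(u,-X_u\rho),\qquad\mathcal N=\{n_u:u\in\mathcal L\}.$$
For $u\in\mathcal L$ one checks that
$$\partial_{n_u}\Phi={\rm tr}X_uT,\quad \mu(n_u)=0,\quad\partial_{\tau_b}\Phi=\lambda_b,\quad\mu_a(\tau_b)=\delta_{ab}.\tag{2.3}$$

The Hermitian form
$$(\zeta,\zeta)=\|\rho^{-1/2}T+\rho^{1/2}X_\lambda\|_{\rm HS}^2+\lambda^\top(\Sigma-Z)\bar\lambda\tag{2.4}$$
is nonnegative, with null space $\bar{\mathcal N}$. Let $\mathcal B_\theta$ be the Bargmann space of entire functions with reproducing kernel $e^{(\zeta,\zeta')}$. A quadratic polynomial belongs to it exactly when it is constant along $\bar{\mathcal N}$. In that case it has the form $\sum c_{ij}s_is_j$, with $c$ symmetric and $s_i$ orthonormal coordinates, and its squared norm is $2\sum|c_{ij}|^2$. Otherwise we give it infinite norm.

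Call a real homogeneous cubic polynomial $P$ *admissible* if
$$P(0,T)=0,\qquad \partial_{\tau_b}P=\partial_b\Phi,\tag{2.5}$$
where $\partial_b$ differentiates the coefficients of $\Phi$ in $\theta$. Such a $P$ represents the first Edgeworth correction to the law of the guess. For $u\in\mathcal L$ put
$$R_u=\partial_{n_u}P-{\rm tr}(X_\lambda X_uT)+\tfrac12u_aA_{abc}\mu_b\mu_c.\tag{2.6}$$
Writing $\Gamma=\sum_j\gamma_j\gamma_j^\dagger$, define
$$\kappa(\theta)=\inf_{P\ \rm admissible}\ \sum_j\|R_{\gamma_j}\|^2\in[0,\infty].\tag{2.7}$$
This is a finite-dimensional least-squares problem, and it does not involve the prior. Finally, let
$$\ell=-2\Lambda_{ab}B_{abce}\Sigma_{ce},\qquad\beta_c=\frac{\partial_b(w\Lambda_{cb})}{w}-\Lambda_{ab}A_{abc},$$
$$J(w)=\int w\,\big(\kappa+\ell-\beta^\top G^{-1}\beta\big).\tag{2.8}$$

**Theorem 1.** *For every regular model and every prior,*
$$\liminf_{N\to\infty}N^2\Big[\mathcal R_N(w)-\frac1N\int wC^H\Big]\ge J(w).$$
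*If (A) or (B) holds, then $\kappa$ is finite and smooth, and*
$$\mathcal R_N(w)=\frac1N\int wC^H+\frac{J(w)}{N^2}+o(N^{-2}).\tag{2.9}$$

**Theorem 2.** *In a regular model, suppose that a sequence of schemes has the risk (2.9) for a prior $w$ with $J(w)<\infty$. Let $w'$ be any prior bounded by a multiple of $w$. Then the same measurements, with modified guesses, have the risk (2.9) for $w'$, and so are optimal for $w'$ up to $o(N^{-2})$.*

Under (A) or (B), Theorem 2 applies in particular to the exactly optimal schemes for $w$.

## III. FINITE NUMBER OF COPIES. AN IDENTITY FOR THE RISK

Represent a scheme by an isometry $V$ followed by a measurement of commuting observables $\hat x_a$. Let $\Psi=(\rho^{1/2})^{\otimes N}$ be the standard purification, on which system operators act by left multiplication. For a one-copy matrix $Y$, put
$$\mathsf F(Y)=\epsilon\sum_{i=1}^N\big(Y^{(i)}-{\rm tr}\,\rho Y\big).$$
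The scaled error and the residual vectors are
$$y=g(\theta,\hat x)/\epsilon,\qquad \eta_a=\epsilon^{-1}\big[y_aV-V\mathsf F(X_a)\big]\Psi.$$
Write $\eta_u=u_a\eta_a$ and $\|\eta\|_\Gamma^2=\Gamma_{ba}\langle\eta_a,\eta_b\rangle=\sum_j\|\eta_{\gamma_j}\|^2$. The component of $\eta$ along $V\Psi$ is the scaled bias $m=N\mathbb Eg$. With $\eta^\perp=\eta-mV\Psi$,
$$\|\eta\|_\Gamma^2=m^\top Gm+\|\eta^\perp\|^2_\Gamma .$$

Expand $\epsilon^2\|\eta\|_\Gamma^2$. The two squares are $N\mathbb E[g^\top Gg]$ and $C^H$. By (2.2), the cross term is
$${\rm Re}\,\Gamma_{ba}\langle y_aV\Psi,V\mathsf F(X_b)\Psi\rangle=\Lambda_{ab}\big(\partial_b\mathbb Eg_a-\mathbb E\,\partial_bg_a\big).$$
Insert (2.1), multiply by $w$ and integrate by parts. For the excess $D_N=N^2\int w\,\mathbb EL-N\int wC^H$ we obtain
$$
\begin{aligned}
D_N=\int w\,\Big\{&\|\eta^\perp\|_\Gamma^2+|m-G^{-1}\beta|_G^2+N^2\mathbb E(L-g^\top Gg)\\
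&-\beta^\top G^{-1}\beta-2\Lambda_{ab}B_{abce}\mathbb E\,y_cy_e+O(N\mathbb EL^{3/2})\Big\},
\end{aligned}\tag{3.1}
$$
where $|v|_G^2=v^\top Gv$. This holds for every scheme and every $N$. The first three terms are nonnegative.

## IV. ASYMPTOTICS: LOWER BOUND

The first part of Theorem 1 follows from the next statement, applied along subsequences.

**Proposition 1.** *In a regular model, let $D_N$ be bounded above along a sequence of schemes. Then*
$$D_N=\int w\,\Big\{\|\eta^\perp\|_\Gamma^2+|m-G^{-1}\beta|_G^2+N^2\mathbb E(L-g^\top Gg)+\ell-\beta^\top G^{-1}\beta\Big\}+o(1).\tag{4.1}$$
*Moreover, for every bounded measurable $\psi\ge0$,*
$$\liminf\int\psi w\,\|\eta^\perp\|_\Gamma^2\ge\int\psi w\,\kappa.\tag{4.2}$$

*Proof.* The hypothesis gives $\limsup N\int w\,\mathbb EL\le\int wC^H$. The second line of (3.1) is therefore bounded, and so is $\int w\|\eta\|_\Gamma^2$.

*Characteristic function.* Take $\lambda\in i\mathbb R^p$ and put $\rho_T=\rho+\epsilon T$. Define
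$$\phi_\zeta=e^{\bar\lambda\cdot y}V(\rho_T^\dagger\rho^{-1/2})^{\otimes N},\qquad \Xi_N(\zeta)=\langle\phi_\zeta,V\Psi\rangle={\rm tr}\big[V^\dagger e^{\lambda\cdot y}V\rho_T^{\otimes N}\big].$$
We have $\|\phi_\zeta\|^2=(1+\epsilon^2{\rm tr}\,T^\dagger\rho^{-1}T)^N$. Hence $\Xi_N$ is locally bounded, and by Cauchy's estimates so are its $T$-derivatives.

Let $W_u=X_uT-\rho_T\,{\rm tr}X_uT$. Separating the trace of $X_u\rho_T$ gives
$$\mathsf F(X_u)\rho_T^{\otimes N}=\big[{\rm tr}X_uT+\partial_{(0,X_u\rho+\epsilon W_u)}\big]\rho_T^{\otimes N}.$$
Define $\mathcal P_N$ by $\Xi_N=e^\Phi(1+\epsilon\mathcal P_N)$. For $u\in\mathcal L$, Eq. (2.3) yields the exact relation
$$\partial_{n_u}\mathcal P_N=e^{-\Phi}\big[\langle\phi_\zeta,\eta_u\rangle+\partial_{(0,W_u)}\Xi_N\big].\tag{4.3}$$
The right side is $O(1+\|\eta\|_\Gamma)$, locally uniformly in $\zeta$, because ${\rm ran}\,\Gamma=\mathcal L$. Since $\mathcal P_N$ is real, the same bound holds for its derivatives along $\bar{\mathcal N}$.

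Choose a linear map $\lambda\mapsto n(\lambda)\in\mathcal N+\bar{\mathcal N}$ with first component $\lambda$. As $\mathcal P_N(0,T)=0$,
$$\mathcal P_N(\zeta)=\int_0^1(\partial_{n(\lambda)}\mathcal P_N)\big(\zeta-s\,n(\lambda)\big)\,ds.\tag{4.4}$$
So $\mathcal P_N=O(1+\|\eta\|_\Gamma)$, and $\Xi_N\to e^\Phi$ in $L^2(w)$, locally uniformly in $\zeta$.

At $T=0$ this says that $y$ is asymptotically normal with covariance $\Sigma(\theta)$. We also know that $y^\top Gy\le NL$, and that the mean of $NL$ is asymptotically at most the Gaussian mean $\int wC^H$. Hence $NL$ is uniformly integrable. It follows that $\int w\,N\mathbb EL^{3/2}\to0$ and that the term containing $B$ in (3.1) tends to $\int w\ell$. This proves (4.1).

*The limiting residual.* Take for $\gamma_j$ the columns of $\Gamma^{1/2}$. Pass to a subsequence that realizes the lower limit in (4.2) and along which
$$m,\qquad \mathcal P_N,\qquad e^{-\Phi}\langle\phi_\zeta,\eta^\perp_{\gamma_j}\rangle$$
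converge weakly in $L^2(w\,d\theta\,d\zeta)$, locally in $\zeta$. Call the limits $m_\infty$, $\mathcal P$ and $f_j$.

The Gram matrix of the test vectors is
$$\langle\phi_\zeta,\phi_{\zeta'}\rangle=(1+\epsilon^2{\rm tr}\,T'^\dagger\rho^{-1}T)^N\;\Xi_N\big(\zeta+\bar\zeta'+O(\epsilon)\big),$$
where the $O(\epsilon)$ shift affects only the matrix component. After division by $e^{\Phi(\zeta)+\overline{\Phi(\zeta')}}$, it converges boundedly in measure to the reproducing kernel $e^{(\zeta,\zeta')}$.

Now integrate the normalized test vectors against compactly supported functions of $(\theta,\zeta)$, pair them with $\eta^\perp_{\gamma_j}$, and apply the Schwarz inequality. In the limit, $f_j$ defines a bounded functional on the direct integral of the spaces $\mathcal B_\theta$. By the Riesz theorem, $f_j(\theta,\cdot)\in\mathcal B_\theta$ for almost every $\theta$, and
$$\int\psi w\sum_j\|f_j\|^2\le\lim\int\psi w\,\|\eta^\perp\|_\Gamma^2.\tag{4.5}$$

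Equation (4.3) passes to the limit as a distribution:
$$\partial_{n_{\gamma_j}}\mathcal P=f_j+\gamma_j\cdot m_\infty+{\rm tr}(X_\lambda X_{\gamma_j}T).\tag{4.6}$$
So does (4.4), whose integrand is bounded locally uniformly in $\zeta$ by a sequence bounded in $L^2(w)$. Thus, for almost every $\theta$, $\mathcal P$ extends to a real entire function that vanishes at $\lambda=0$.

*The scheme does not depend on $\theta$.* Differentiate $\Xi_N$ in $\theta$. Equations (2.1) and (2.3) give
$$\partial_b\Xi_N=e^\Phi\partial_{\tau_b}\mathcal P_N-\lambda_aA_{abc}\frac{\partial\Xi_N}{\partial\lambda_c}+O\big((N\mathbb EL^2)^{1/2}\big).$$
The error tends to zero in $L^2(w)$. In the limit, on the set $\{w>0\}$,
$$\partial_{\tau_b}\mathcal P=\partial_b\Phi+\lambda_aA_{abc}\mu_c .$$

Let $P$ be the cubic Taylor part of $\mathcal P$ minus $\frac12\lambda_aA_{abc}\mu_b\mu_c$. By (2.3), $P$ is admissible. By (4.6), its polynomial $R_{\gamma_j}$ is the quadratic part of $f_j$. Different degrees are orthogonal in $\mathcal B_\theta$, so $\sum_j\|f_j\|^2\ge\kappa$. Now (4.5) gives (4.2). ∎

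## V. ASYMPTOTICS: OPTIMAL MEASUREMENT

### A. Independence of the prior

Call a sequence of schemes *efficient* for $w$ if $D_N$ is bounded and:

1. $\int w\|\eta^\perp\|_\Gamma^2\to\int w\kappa<\infty$;
2. $m$ converges in $L^2(w)$ to some $m_0$;
3. $N^2\int w\Pr(|\hat x-\theta|>\delta)\to0$ for every $\delta>0$.

Let $w'=\psi w$ be a prior, with $\psi$ bounded. Applying (4.2) to $\psi$ and to $\sup\psi-\psi$ shows that property 1 also holds with $w'$. Properties 2 and 3 clearly do.

Replace the guess $x$ by $x+b(x)/N$, with $b$ smooth and compactly supported in $\Theta$. This changes $\eta$ by $b(\theta)V\Psi+o(1)$ in $L^2(w)$ and preserves property 3. By (3.1) the new excess for $w'$ is bounded. By (4.1) it tends to
$$J(w')+\int w'\,|m_0+b-G^{-1}\beta'|_G^2,$$
where $\beta'$ belongs to $w'$. The last integral can be made arbitrarily small. Letting $b$ vary slowly with $N$, we conclude that efficient measurements attain $J(w')$ for every such $w'$.

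If $D_N\to J(w)<\infty$, then (4.1) and (4.2) force properties 1 and 2, and also $N^2\int w\,\mathbb E(L-g^\top Gg)\to0$. The cutoff in $g$ can be taken arbitrarily close to the diagonal without changing $J$, so property 3 follows. This proves Theorem 2.

### B. Construction

It remains to produce an efficient sequence under (A) or (B). Attach $2p$ ancilla qubits in the state $|0\rangle$ to each copy. Appendix B provides, for each $t\in\Theta_0$, commuting collective observables $z_t=(z_{t,1},\dots,z_{t,p})$ such that $t+\epsilon z_t$ estimates $\theta$ near $t$. Their Edgeworth correction is the minimizer in (2.7).

We use all these measurements together, accepting each only when it returns a value near its own center. Take real cutoffs $\chi\in C_c^\infty(\mathbb R^p)$ with $\int\chi^2=1$, and $\vartheta\in C_c^\infty(\mathbb R)$ equal to 1 near 0. For a Hermitian basis $E_\alpha$ of the system matrices, put
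$$\Pi_t=\prod_\alpha\vartheta\big(N^{-1/8}\mathsf F_t(E_\alpha)\big),\qquad (Mv)(t)=\epsilon^{-p/2}\chi(z_t)\big(\Pi_tv\otimes|0\rangle\big).$$
Here $\mathsf F_t$ is centered at $\rho_t$, and $M$ maps into square-integrable functions of $t\in\Theta_0$. With $S=M^\dagger M$ and $f(s)=\max(s,\frac12)^{-1/2}$, the map
$$V=Mf(S)\oplus\big[1-Sf(S)^2\big]^{1/2}\tag{5.1}$$
is an isometry. On the first summand we read $t$ and $z_t$ and guess $t+\epsilon z_t$. On the second we make a fixed guess.

Appendix C shows that this scheme is efficient. Together with Sec. V A, that completes the proof of Theorem 1.

## VI. QUBITS

Let $L$ be four times the infidelity. By Ref. [1], $L=4\sin^2(\gamma/2)$, where $\gamma$ is the distance in the quantum Fisher metric $H$, which makes the Bloch ball a unit hemisphere. Use the Bloch vector as parameter, so that $G=H$ and $X_a=\sigma_a-r_a$.

Let $g$ be the tangent vector of length $2\sin(\gamma/2)$ pointing towards the guess. Then $A_{abc}=r_aH_{bc}$ are the Christoffel symbols, and in an orthonormal frame $\nabla g=-1+\frac38|g|^2-\frac14gg^\top+\cdots$. In that frame,
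$$\ell=\tfrac12{\rm tr}\,\Sigma^2-\tfrac34({\rm tr}\,\Sigma)^2,\qquad G^{-1}\beta=\Sigma\nabla\ln\tilde w+{\rm div}\,\Sigma,$$
where $\tilde w$ is the prior density relative to the Riemannian (Bures) volume.

We compute $\kappa$ at $\vec r=r\hat z$, $0<r<1$, writing $c^2=1-r^2$ and $T=\vec T\cdot\vec\sigma/2$. The minimizer is unique (Appendix B), so it has the symmetries of the model. Angle brackets denote prior averages, and $F$ is the optimal average fidelity.

### A. 3D states

Here $\Sigma=(1+r)(1-\vec r\,\vec r^{\,\top}/r)$ and $\Gamma=\hat z\hat z^\top/c^2+uu^\dagger$, with $u=\hat x-i\hat y$. Write $\lambda_\pm=\lambda_x\pm i\lambda_y$, and likewise $\mu_\pm$. Admissibility and axial symmetry leave two free coefficients, which finiteness of (2.7) fixes:
$$P=\tfrac12T_b\,\lambda^\top(\partial_b\Sigma)\lambda-\tfrac13rc^2\lambda_z^3-\tfrac12(1+r)^2\lambda_z\lambda_+\lambda_- .$$
One finds $R_u=0$ and
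$$R_{\hat z}=\tfrac r2\big(\mu_z^2/c^2+\mu_+\mu_-\big)-\lambda_+\mu_- .$$
Orthonormal coordinates are $\mu_z/c$, $\mu_-/\sqrt{2(1+r)}$, $(\mu_+-2r\lambda_+)/\sqrt{2(1-r)}$ and $\sqrt r\,\lambda_+$. They give
$$\kappa=\frac{r^2}{2c^2}+r^2+\frac{2(1+r)c^2}r .$$

In an orthonormal frame starting with the radial vector $e_r$, we have $\Sigma={\rm diag}(1,1+r,1+r)$ and ${\rm div}\,\Sigma=-2c\,e_r$. For every prior supported in $0<r<1$, therefore,
$$
\begin{aligned}
1-F^{\rm 3D}=\frac{3+2\langle r\rangle}{4N}+\frac1{4N^2}\Big\langle&\frac{r^2}{2(1-r^2)}+\frac2r-\frac{13}4-9r-3r^2\\
&-\big|\Sigma\nabla\ln\tilde w-2c\,e_r\big|^2\Big\rangle+o(N^{-2}).
\end{aligned}\tag{6.1}
$$

The 3D measurement of Ref. [1] is exactly optimal for every isotropic prior. Any prior supported in $0<r<1$ is dominated by an isotropic one of the same kind. By Theorem 2, that measurement attains (6.1) for anisotropic priors as well.

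### B. 2D states

Take the $xz$-plane. Now $\Sigma=1-\vec r\,\vec r^{\,\top}$ and $\Gamma=H$. By symmetry $P$ is even in $T_y$ and in the pair $(\lambda_x,T_x)$. Finiteness fixes the three remaining coefficients:
$$P=-r\lambda_z(\lambda_xT_x+\lambda_zT_z)-\tfrac13rc^2\lambda_z^3-\tfrac r2\lambda_z\lambda_x^2+\frac{\lambda_zT_y^2}{2r}.$$
With $\nu=T_y+ir\lambda_x$ we get $R_{\hat x}=0$ and
$$R_{\hat z}=\tfrac r2\big(\mu_z^2/c^2+\mu_x^2\big)+\frac{\nu^2}{2r}.$$
Orthonormal coordinates are $\mu_z/c$ and $(\mu_x\mp i\nu)/\sqrt{2(1\pm r)}$, so $\kappa=1/(2r^2c^2)$. For priors supported in $0<r<1$,
$$1-F^{\rm 2D}=\frac1{2N}+\frac1{4N^2}\Big\langle\frac1{2r^2(1-r^2)}-2-|\nabla\ln\tilde w|^2\Big\rangle+o(N^{-2}).\tag{6.2}$$

The 2D model is regular on the whole open disc, but $\kappa$ is not integrable at the center. The lower bound of Theorem 1 thus gives
$$N^2\Big(1-F^{\rm 2D}-\frac1{2N}\Big)\to+\infty\qquad\text{whenever }w(0)>0.$$
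The center is also where Ref. [1] found the optimal measurement to be sensitive to the prior.

## VII. CONCLUSIONS

We have determined the optimal Bayesian risk through order $1/N^2$ for regular mixed-state models satisfying (A) or (B). At this order the problem separates into two parts. The measurement must solve the local problem (2.7), in which the prior does not appear. The prior only selects a shift of the guess of size $1/N$.

The hypotheses have real content. The prior must stay away from rank-deficient states, which excludes the Bures prior itself; indeed, $\kappa$ is not integrable against it in the qubit examples. For regular models satisfying neither (A) nor (B), we have proved the lower bound but not its sharpness. We have also not determined the order at which the optimal measurement begins to depend on the prior.

## APPENDIX A: COLLECTIVE OPERATORS

Let $\mathcal V$ be the real space of Hermitian matrices that are a system matrix plus an ancilla matrix, modulo constants. At a base point $t$ we use centered representatives and write $\langle\cdot\rangle$ for the mean in $\rho_t\otimes|0\rangle\langle0|$. From now on $\Psi$ includes the ancillas. We have
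$$[\mathsf F(Y),\mathsf F(Y')]=\langle[Y,Y']\rangle+\epsilon\mathsf F([Y,Y']),\qquad\|\epsilon\mathsf F(Y)\|=O(1).\tag{A1}$$

A *word* is a product of operators $\mathsf F_t(Y)$ with $Y$ in a fixed basis. A family $O$ has *order $n$ at $t$* if it and each of its iterated commutators with the $\mathsf F(Y)$ satisfy
$$\|\,\cdot\,v\|^2\le C\sum_{|W|\le n}\|Wv\|^2 .$$
The sum is over words, and $C$ is independent of $N$. We write $O=\mathcal O(\delta)$ if $O/\delta$ has some order. A Hermitian family is *tame* if all its iterated commutators of length at least one are bounded. Tameness and order zero do not depend on $t$. Put $\langle h\rangle=1+|h|$ for $h\in\mathbb R^p$.

We use five facts.

**(a)** Orders add under products, by the Leibniz rule. Each $\|W\Psi_t\|$ is bounded, being a moment of normalized independent sums. For the same reason, taking the ancilla expectation $\langle0|O|0\rangle$ preserves the order.

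**(b)** If $t=\theta+\epsilon h$, then $\mathsf F_t-\mathsf F_\theta$ is a scalar of size $O(|h|)$. So an operator of order $n$ at $t$ is $\mathcal O(\langle h\rangle^n)$ at $\theta$.

**(c)** If the $z_a$ commute and are tame, Duhamel's formula shows that $e^{ik\cdot z}$ has order zero, with constants polynomial in $k$. By Fourier inversion, a smooth function of $z$ has order zero, with constants controlled by $L^1$ norms of the function and its derivatives.

**(d)** Let $\mathsf H$ be a Hermitian quadratic, or $\epsilon$ times a Hermitian cubic, in the $\mathsf F$. By (A1), the operators $\mathsf F^s=e^{is\mathsf H}\mathsf Fe^{-is\mathsf H}$ obey equations of the form
$$d\mathsf F^s/ds=(\text{linear})+\epsilon\,(\text{quadratic})+\epsilon^2(\text{cubic})$$
in $\mathsf F^s$. Since $\epsilon\mathsf F^s$ is bounded, Gronwall's inequality applies to $\mathsf F^sv$, and inductively to the iterated commutators. Hence $\mathsf F^s$ is tame and of order one for bounded $s$. Iterating the integral equation twice writes $\mathsf F^s$ as its linearized evolution, plus $\epsilon$ times a quadratic in $\mathsf F$, plus $\epsilon^2$ times an operator of order three. The same holds for two such flows in succession.

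**(e)** To a polynomial $Q$ of degree at most two in $\mathsf F$ we attach its *Wick symbol*, a polynomial on $\mathcal V_{\mathbb C}^*$ denoted by the same letter. It is defined by
$$\mathsf F(Y)\mapsto\xi(Y),\qquad\mathsf F(Y)\mathsf F(Y')\mapsto\xi(Y)\xi(Y')+\langle YY'\rangle .$$
If the symbol vanishes, then $Q=\mathcal O(\epsilon)$ by (A1). Let
$$\mathcal F=\{\langle Y\,\cdot\,\rangle:Y\in\mathcal V_{\mathbb C}\},$$
with squared norm $\langle YY^\dagger\rangle$. Counting pairings of sites shows that $\|Q\Psi\|$ tends to the Bargmann norm of the restriction of $Q$ to $\mathcal F$.

## APPENDIX B: LOCAL MEASUREMENTS

Put $v=(\Sigma-Z)^{1/2}$, which is smooth because its rank is locally constant. On the first $p$ ancilla qubits define
$$b_a=\sum_j\big(v_{ja}|1\rangle\langle0|_j+{\rm h.c.}\big),\qquad\tilde X_a=X_a+b_a.$$
Then $\langle\tilde X_a\tilde X_b\rangle=\Sigma_{ab}$, and $b_u|0\rangle=0$ for $u\in\mathcal L$. The map
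$$\xi_\zeta=\big\langle(\rho^{-1}T+\tilde X_\lambda)\,\cdot\,\big\rangle$$
is isometric from the form (2.4) onto a subspace $\mathcal E\subset\mathcal F$. Let $\pi$ be the orthogonal projection onto $\mathcal E$. For $u\in\mathcal L$,
$$d_u:=\xi_{n_u}=\langle[\tilde X_u,\cdot\,]\rangle .$$
This vanishes exactly when $n_u\in\bar{\mathcal N}$, that is, when $u\in\mathcal K_{\mathbb C}$.

A *local measurement* is a commuting tame family
$$z_a=\mathsf F(\tilde X_a)+\epsilon Q_a+\epsilon^2(\text{order }3),\tag{B1}$$
with $Q_a$ Hermitian polynomials of degree at most two. It is *clean* if $Q_u=Q_u\circ\pi$ on $\mathcal F$ for all $u\in\mathcal L$.

For imaginary $\lambda$, Duhamel's formula gives
$$e^{\lambda\cdot z}=e^{\mathsf F(\tilde X_\lambda)}+\epsilon\int_0^1e^{s\mathsf F(\tilde X_\lambda)}Q_\lambda\,e^{(1-s)\mathsf F(\tilde X_\lambda)}ds+\mathcal O(\epsilon^2).\tag{B2}$$
The exponentials on the right are tensor powers. The mean of (B2) in $\rho_T^{\otimes N}$ is therefore $e^\Phi(1+\epsilon\mathcal P)+O(\epsilon^2)$, for a real polynomial $\mathcal P$ with $\mathcal P(0,T)=0$. We call it the Edgeworth polynomial of $z$. It is a homogeneous cubic when the symbols $Q_a$ are homogeneous quadratics.

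Applying (4.3) with $z$ in place of $y$ gives
$$\partial_{n_u}\mathcal P-{\rm tr}(X_\lambda X_uT)=Q_u(\xi_\zeta),\qquad u\in\mathcal L.\tag{B3}$$
In particular, the left side is constant along $\bar{\mathcal N}$. By (4.4), these derivatives determine $\mathcal P$.

**Proposition 2.** *Under (A) or (B), the minimizer $P$ in (2.7) exists, is unique, is smooth in $\theta$ and has finite cost. Near each point there is a smooth family of clean local measurements with Edgeworth polynomial $P$.*

### 1. A first local measurement

Under (A) put $Y_j=\tilde X_j$. Under (B), remove from each $\tilde X_a$ the part of $X_a$ diagonal in the eigenbasis of $\rho$, and let the $Y_j$ be a basis of the span of what remains. That span has dimension $p-\dim\mathcal K$.

In both cases $\langle[Y_i,Y_j]\rangle=0$, and the functionals $\langle[Y_j,\cdot]\rangle$ are independent. We can thus choose $Y'_j$, acting on the system and the first $p$ ancillas, with $\langle[Y_i,Y_j']\rangle=i\delta_{ij}$ and $\langle[Y'_i,Y'_j]\rangle=0$.

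On the remaining ancillas let $q_j=\sigma^x_j/\sqrt2$ and $q'_j=\sigma^y_j/\sqrt2$. The linearized flow of
$$\mathsf H=\frac\pi2\sum_j\big[\mathsf F(Y_j)\mathsf F(q'_j)-\mathsf F(Y_j')\mathsf F(q_j)\big]$$
takes $\mathsf F(q_j)$ to $\mathsf F(Y_j)$ in unit time. By (d), the exactly commuting operators $e^{i\mathsf H}\mathsf F(q_j)e^{-i\mathsf H}$ have expansions of the form (B1), with leading terms $\mathsf F(Y_j)$.

Under (B) we also measure the Casimir operators, which generalize the total spin used in Ref. [1]. Let $\hat\rho$ be the $d\times d$ matrix with operator entries $\hat\rho_{ij}=N^{-1}\sum_n|j\rangle\langle i|^{(n)}$. The operators
$$\epsilon^{-1}\big({\rm tr}\,\hat\rho^k-{\rm tr}\,\rho^k\big)=k\,\mathsf F(\rho^{k-1})+\cdots,\qquad k=2,\dots,d,$$
commute with every $\mathsf F(Y)$ and have expansions of the form (B1). As the spectrum is simple, their leading terms span all diagonal observables.

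Linear combinations of these commuting operators form a local measurement. Here and after each modification below, we shift $z$ by constants to make the symbols $Q_a$ homogeneous. Call the Edgeworth polynomial $P^0$.

### 2. Change of base point, and existence of the minimizer

Take a smooth family $z_t$ with Edgeworth polynomials $P_t$, and let $t=\theta+\epsilon h$. By (b) and Taylor's formula, $z^h=z_t+h$ is a local measurement at $\theta$, with remainder $\mathcal O(\epsilon^2\langle h\rangle^3)$. Its symbols are
$$Q_a^h(\xi)=Q_a(\xi-\xi_{\tau_h})+\xi(\partial_h\tilde X_a)+\text{const},\tag{B4}$$
where $\tau_h=h_b\tau_b$ and $\partial_h=h_b\partial_b$. Re-expanding $\rho_\theta+\epsilon T$ about $\rho_t$ gives its Edgeworth polynomial:
$$\mathcal P^h(\zeta)=P_\theta(\zeta-\tau_h)+(\partial_h\Phi)(\zeta-\tau_h)-\tfrac12{\rm tr}(X_\lambda\partial_h^2\rho).\tag{B5}$$
Differentiating the constraint on $X$ also gives
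$$\partial_{\tau_a}\partial_b\Phi=-{\rm tr}(X_\lambda\partial_a\partial_b\rho).\tag{B6}$$

Apply this to $P^0$. The coefficient of $h_b$ in (B5) is $U_b=\partial_b\Phi-\partial_{\tau_b}P^0$. It is real and vanishes at $\lambda=0$. Since (B3) holds for every $h$, it is annihilated by $\partial_n\partial_{\bar n'}$ for all $n,n'\in\mathcal N$. By (B6), $\partial_{\tau_a}U_b=\partial_{\tau_b}U_a$. In view of (2.3), the polynomial
$$P^0+\int_0^1\mu_b\,U_b(\zeta-s\mu_a\tau_a)\,ds$$
is therefore admissible and has finite cost.

Choose smooth local decompositions $\mathcal L\cap\mathbb R^p=\mathcal K\oplus\mathcal K_1$ and $\mathcal L=(\mathcal K\oplus\mathcal K_1)_{\mathbb C}\oplus\mathcal L_1$. Use a basis of $\zeta$-space made of:

- vectors $n_u$ with $u\in\mathcal K$;
- pairs $n_u,\bar n_u$ with $u\in\mathcal K_1$ or $u\in\mathcal L_1$;
- the $\tau_b$, and further real vectors with $\lambda=0$.

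In this basis the linear equations for admissibility and finite cost have constant coefficients and smooth right sides. We have just seen that they are solvable. The cost is strictly convex on the solution set, since the $\partial_{n_u}P$ determine $P$. So the minimizer is unique and smooth.

### 3. Realizing the minimizer

Let $P$ be the minimizer and $P'=P-P^0$. Then $P'$ is real, vanishes at $\lambda=0$, and is annihilated by every $\partial_n\partial_{\bar n'}$.

*Directions in $\mathcal K$.* This step is needed only under (B). Let $\mathcal I$ be the span of the $Y_j$ and the diagonal matrices. The real linear forms $\zeta\mapsto\xi_\zeta(Y)$, $Y\in\mathcal I$, vanish on $\mathcal N+\bar{\mathcal N}$. We claim that they span all forms that do.

Every real vector is equivalent modulo $\mathcal N+\bar{\mathcal N}$ to some $(0,T)$ with $T$ Hermitian. If all our forms vanish on it, then $T$ has zero diagonal and ${\rm tr}X_aT=0$. Thus $T=i[\rho,Y]$ with ${\rm tr}\,\rho[Y,X_a]=0$. By (B) we may take $Y=X_u$ with $u$ real. Then $({\rm Im}Z)u=0$, so $u\in\mathcal L$ and $(0,T)=i(n_u-\bar n_u)$. This proves the claim.

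For $u\in\mathcal K$, the real quadratic $\partial_{n_u}P'$ is constant along $\mathcal N+\bar{\mathcal N}$, so it is a quadratic in these forms. We can add it to $Q_u$ by adding to $z$ the corresponding quadratic function of the observables already measured, multiplied by $\epsilon$. By (B3) we may therefore assume that $\partial_{n_u}P'=0$ for $u\in\mathcal K$. For these $u$, the symbol $Q_u$ involves only system matrices and the $\tilde X_a$, so $Q_u=Q_u\circ\pi$.

*Remaining directions.* In the basis of the previous subsection, no monomial of $P'$ contains both an $\mathcal N$-coordinate and an $\bar{\mathcal N}$-coordinate. Hence
$$P'(\zeta)=f_1(\xi_\zeta)+\overline{f_1(\xi_{\bar\zeta})}$$
for a cubic $f_1$ on $\mathcal E$. Since $P'(0,T)=0$, the polynomial $f_1$ is imaginary at the points $\xi_{(0,T)}$ with $T$ Hermitian. These are exactly the real points of $\mathcal F$, because the ancilla state is pure.

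Next put $Q_u^{\rm out}=Q_u-Q_u\circ\pi$ on $\mathcal F$. For $u,u'\in\mathcal L$, the term of order $\epsilon$ in $[z_u,z_{u'}]\Psi=0$ reads
$$\partial_{d_u}Q_{u'}-\partial_{d_{u'}}Q_u=-\xi([X_u,X_{u'}])\qquad\text{on }\mathcal F.$$
The right side is invariant under $\pi$, and $d_u\in\mathcal E$. So $\partial_{d_u}Q^{\rm out}_{u'}=\partial_{d_{u'}}Q^{\rm out}_u$. Also $Q_u^{\rm out}=0$ whenever $d_u=0$. The Poincaré lemma gives a cubic $f_2$ on $\mathcal F$ with $\partial_{d_u}f_2=Q_u^{\rm out}$. Subtracting $f_2\circ\pi$, we can take $f_2=0$ on $\mathcal E$.

The cubic $i(f_1\circ\pi-f_2)$ is real on the real points of $\mathcal F$, so it extends to a real cubic on $\mathcal V_{\mathbb C}^*$. To see this, use coordinates $s$ on $\mathcal F\cap\bar{\mathcal F}$ and $s'$ on a complement in $\mathcal F$. A polynomial $k(s,s')$ with $k(s,0)$ real has the real extension $k(s,s')+\bar k(s,\bar s')-k(s,0)$.

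Let $\mathsf H_3$ be the corresponding symmetrically ordered operator. By (A1) and (d), replacing $z$ with $e^{i\epsilon\mathsf H_3}z\,e^{-i\epsilon\mathsf H_3}$ adds $\partial_{d_u}(f_1\circ\pi-f_2)$ to $Q_u$ on $\mathcal F$. The new measurement is clean, and by (B3) its Edgeworth polynomial is $P$. All the subspaces used have locally constant dimension, so the choices can be made smoothly near each point. ∎

We cover $\Theta_0$ by finitely many of these neighborhoods and assign each $t$ measurably to one that contains a ball of fixed radius about it.

The resulting measurements agree to second order on their overlaps. Indeed, (2.5), (B5) and (B6) give
$$\mathcal P^h=P_\theta\qquad\text{for every }h.\tag{B7}$$
Moreover $z^h$ is clean, by (B4), because $(\partial_hv)u\in{\rm ran}\,v$ for $u\in\ker v$. By (B3), the restriction of $Q_u^h$ to $\mathcal F$ then depends neither on $h$ nor on the neighborhood used.

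## APPENDIX C: EFFICIENCY OF THE SCHEME (5.1)

Fix $\theta\in{\rm supp}\,w$. All orders refer to $\theta$, and all estimates are uniform in it. With $t=\theta+\epsilon h$, the guess is $\theta+\epsilon z^h$ and the measure $\epsilon^{-p}dt$ is $dh$. "Negligible" means $\mathcal O(N^{-n})$ for every $n$.

*Localization.* The operators $\Pi_t$ and $\chi(z_t)$ have order zero, by (c). For $|h|\le N^{1/16}$ we have $N^{-1/8}\mathsf F_t=\mathcal O(N^{-1/16})$. Factoring a high power of its argument out of $1-\vartheta$ shows that $1-\Pi_t$ is negligible.

For $|h|>N^{1/4}$, injectivity of the model makes some $\mathsf F_t(E_\alpha)-\mathsf F_\theta(E_\alpha)$ at least a constant times $|h|$ in modulus. Factoring a high power of $\mathsf F_\theta(E_\alpha)$ out of that cutoff shows that $\Pi_t$ is negligible.

For $|h|\le N^{1/4}$, fact (b) gives $z^h=\mathsf F(\tilde X)+\mathcal O(\epsilon\langle h\rangle^2)=\mathcal O(1)$. Factoring out powers of $|z^h|^2$ gives
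$$\chi(z^h-h)=\mathcal O(\langle h\rangle^{-n})\qquad\text{for every }n.\tag{C1}$$
Up to negligible terms we may therefore restrict to $|h|\le N^{1/16}$ and omit $\Pi_t$.

*Normalization.* Subtract the expansions (B2) for $z^h$ and $z_\theta$. Move the exponentials to the left using (A1), and take the ancilla expectation. The result is
$$\langle0|e^{\lambda\cdot z^h}-e^{\lambda\cdot z_\theta}|0\rangle=\epsilon\,e^{\lambda^\top(\Sigma-Z)\lambda/2}e^{\mathsf F(X_\lambda)}\,\mathsf q+\mathcal O(\epsilon^2\langle h\rangle^4),$$
with constants polynomial in $\lambda$. Here $\mathsf q$ is a polynomial of degree at most two in the system operators $\mathsf F$.

Take the mean in $\rho_T^{\otimes N}$. By (B7), the symbol of $\mathsf q$ vanishes at the functional ${\rm tr}[(T+\rho X_\lambda)\,\cdot\,]$ for every $T$. It thus vanishes identically, and $\mathsf q=\mathcal O(\epsilon)$ by (e). Fourier inversion gives
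$$\langle0|\chi^2(z^h-h)-\chi^2(z_\theta-h)|0\rangle=\mathcal O(\epsilon^2\langle h\rangle^4).$$
Use this for $|h|\le\epsilon^{-1/(2p+8)}$ and (C1) elsewhere. Since $\int\chi^2(z_\theta-h)\,dh=1$,
$$S=1+\mathcal O(\epsilon^{3/2}).\tag{C2}$$

Let $\Psi'$ be $\Psi$ or $\mathsf F(X_u)\Psi$. As $0\le1-sf(s)^2\le C_n(s-1)^{2n}$ for every $n$, the second summand of $V\Psi'$ is negligible. Write $f(s)=1-\frac12(s-1)+k(s)$, so that $s\,k(s)^2\le C(s-1)^4$. Then
$$V\Psi'=M\Psi'-\tfrac12M(S-1)\Psi'+O(\epsilon^3).\tag{C3}$$

By (C1) and (C2), the middle term is $O(\epsilon^{3/2})$ even after multiplication by a fixed power of $|\hat x-\theta|/\epsilon$. Also $\|y\|=O(\epsilon^{-1})$. So replacing $V$ by $M$ changes $\eta$ by $o(1)$. Equation (C3) further gives $\Pr(|\hat x-\theta|>\delta)=O(N^{-3})$ and $\mathbb EL=O(1/N)$.

*The residual.* For $u\in\mathcal L$ we have $\mathsf F(b_u)\Psi=0$. By (2.1) and (B1), the component of $\epsilon^{-1}[y_uM-M\mathsf F(X_u)]\Psi$ at $h$ is
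$$\chi(z^h-h)\big[Q_u^h+\tfrac12u_aA_{abc}z_b^hz_c^h\big]\Psi+O(\epsilon\langle h\rangle^{-n}).$$
It decays rapidly in $h$, uniformly in $N$, by (C1). For fixed $h$, the last statement of Appendix B shows that it equals $\chi(z_\theta-h)\omega_u+o(1)$, where
$$\omega_u=\big[Q_u+\tfrac12u_aA_{abc}\mathsf F(\tilde X_b)\mathsf F(\tilde X_c)\big]\Psi .$$

The map $\omega\mapsto(\chi(z_\theta-h)\omega)_h$ is an isometry. By dominated convergence it takes $\omega_u$ to $\eta_u+o(1)$ and $\Psi$ to $V\Psi+o(1)$.

By cleanliness and (B3), the symbol of $\omega_u$ on $\mathcal F$ factors through $\pi$, and on $\mathcal E$ it equals $R_u+\frac12u_aA_{abc}\Sigma_{bc}$. Fact (e) now gives
$$\|\eta^\perp\|^2_\Gamma\to\kappa,\qquad m_a\to\tfrac12A_{abc}\Sigma_{bc}.$$
With the tail and moment bounds above, (3.1) shows that $D_N$ is bounded. The scheme is therefore efficient. ∎

## APPENDIX D: COMPARISON WITH THE QUBIT SCHEMES

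Equations (6.1) and (6.2) can be checked against the finite-$N$ formulas of Ref. [1] for isotropic priors. This check is not used in the proofs.

Let $j$ be the measured spin, $n=N+1$, $s=(2j+1)/n$ and $r=\sin\alpha$. Up to exponentially small terms, the law of $s$ is $s/r$ times the law of the average of $n$ independent signs of mean $r$. Guess the purity $\sin\hat\alpha$, with $\hat\alpha=a+b(a)/n$ and $a=\arcsin s$. If $C_j$ is the mean cosine of the angular error, then
$$\mathbb EL=2\,\mathbb E[1-\cos(\hat\alpha-\alpha)]+2r\,\mathbb E[(1-C_j)\sin\hat\alpha].$$
The binomial moments give for the first term
$$\frac1n+\frac1{n^2}\Big[\frac7{4\cos^2\alpha}+2b'+(\tan\alpha+2\cot\alpha)b+b^2\Big]+o(n^{-2}).$$

In 3D, $1-C_j=(1+r)/[r(ns+1)]$ up to exponentially small terms. For the prior-independent 2D scheme, $C_j$ is the mean of the shift operator $J_+[(j+\frac12)^2-(J_z+\frac12)^2]^{-1/2}$ in a state polarized along $x$. Expanding the square root gives
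$$1-C_j=\frac1{2rns}+\frac3{8(rns)^2}+O(n^{-3}).$$
Averaging over the prior, integrating by parts and minimizing over $b$ reproduces the $1/N^2$ coefficients in (6.1) and (6.2).

## REFERENCES

[1] E. Bagan, M. A. Ballester, R. D. Gill, A. Monras and R. Muñoz-Tapia, *Optimal full estimation of qubit mixed states*, arXiv:quant-ph/0510158.

[2] A. S. Holevo, *Probabilistic and Statistical Aspects of Quantum Theory* (North-Holland, 1982).

[3] R. D. Gill, *Conciliation of Bayes and pointwise quantum state estimation*, arXiv:math/0512443.

[4] M. Hayashi and K. Matsumoto, arXiv:quant-ph/0411073.

[5] J. Kahn and M. Guţă, Commun. Math. Phys. **289**, 597 (2009).

[6] K. Yamagata, A. Fujiwara and R. D. Gill, Ann. Statist. **41**, 2197 (2013).

[7] Y. Yang, G. Chiribella and M. Hayashi, *Attaining the ultimate precision limit in quantum state estimation*, arXiv:1802.07587.

[8] L. O. Conlon, J. Suzuki, P. K. Lam and S. M. Assad, *The gap persistence theorem for quantum multiparameter estimation*, arXiv:2208.07386.

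[9] J. Zhang and M. Hayashi, *Schur–Weyl reduction of finite-copy precision bounds for multiparameter quantum estimation*, arXiv:2610.38299.

[10] *Collective measurement size in multiparameter quantum sensing*, arXiv:2612.43993.

[11] B. Efron, Ann. Statist. **3**, 1189 (1975); B. Ya. Levit, Theory Probab. Appl. **25**, 552 (1980); S. Amari, *Differential-Geometrical Methods in Statistics* (Springer, 1985).

[12] R. D. Gill and B. Y. Levit, Bernoulli **1**, 59 (1995).

[13] M. Guţă, B. Janssens and J. Kahn, Commun. Math. Phys. **277**, 127 (2008).

[14] V. P. Belavkin, Stochastics **1**, 315 (1975); P. Hausladen and W. K. Wootters, J. Mod. Opt. **41**, 2385 (1994).
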